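\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Conditional Independence in Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum entropy account of deep learning asks hidden layers for features that are sufficient for the label and conditionally independent given it. It does not say whether such features exist. This paper determines exactly how well the two demands can be met together in the worst case, allowing every randomized encoder. Keeping a fraction $\alpha$ of the label information in binary features costs $\alpha+(1-\alpha)\log(1-\alpha)$ nats of conditional total correlation. Keeping a Bayes accuracy of $1-\eps$ costs $\eps\log(e/\eps)$ nats. A one-hot code with dropout attains both values. The lower bounds follow from a structure theorem: when classes are confused along a sparse expander, every representation of bounded dependence is matched by one that routes each input to at most one feature. We also determine the cost of limited width. Finally, with $k$ classes and uniform label noise of rate $\eps\le1/4$, the best accuracy of exactly independent binary features is of order $\min\{1,(k\eps)^{-1/2}\}$.
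\end{abstract}

\section{Introduction}
A maximum entropy model is only as good as its features \citep{jaynes,berger}. \citet{zheng} proposed two conditions that good features should satisfy: they retain all that the input says about the label, and they are independent given the label. Under these conditions the posterior of binary features is log-linear, and its parameters can be estimated one feature at a time. They interpreted the hidden layers of a deep neural network (DNN) as a recursive attempt to reach such features. Conditional independence is also the working assumption of co-training \citep{blum} and of identifiable representation learning \citep{khemakhem}. The maximum entropy account goes further than these, since it expects feature learning to \emph{produce} the property from data that lack it.

Whether this is possible has been understood only in special cases. For a single distribution with a density, independent components always exist \citep{hyvarinen}. For a single discrete distribution, the search for them is the factorial coding problem of \citet{barlow}, studied for invertible codes by \citet{painsky}. In classification, however, one encoder must factorize all class distributions at once, without seeing the class. Statisticians study this problem under the names data fission and data thinning \citep{leiner,dharamshi}. \citet{dharamshi} give lossless and exactly independent decompositions for many parametric families, and prove that there is none for the Bernoulli family. Such an obstruction does not tell us whether a wide encoder can make both the information loss and the dependence negligible. To our knowledge, the trade-off between the two was not known.

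This paper computes the trade-off. Its lower bounds hold for all randomized encoders, so they cannot be avoided by more depth, more data or better optimization.
\begin{itemize}
\item Section 2 turns the two conditions into quantities.
\item Section 3 states the \emph{Minimum Dependence Theorem}. It gives the exact worst-case dependence needed for prescribed information per feature, for prescribed total information, and for prescribed accuracy.
\item Section 4 states the \emph{Feature Routing Theorem}, from which the lower bounds follow. On suitable tasks it reduces arbitrary representations to routers.
\item Section 5 treats limited width and exact independence, and discusses the information bottleneck and dropout.
\end{itemize}

There are three contributions:
\begin{enumerate}
\item We show that the two conditions are incompatible, even approximately, and find the sharp trade-off. Sufficient binary features never need more than one nat of dependence, and this constant cannot be lowered.
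\item We identify optimal representations. Random routing is a minimax optimal way to divide information among features, and one-hot coding with dropout is minimax optimal among binary codes.
\item We determine the cost of limited width up to an additive constant, and the accuracy of exactly independent binary features under label noise up to a constant factor.
\end{enumerate}

\section{Revisiting the Two Feature Conditions}
Logarithms are natural, $h$ is the binary entropy, and $[k]=\{1,\dots,k\}$. The total correlation $\TC$ of a random vector is the divergence of its law from the product of its marginals \citep{watanabe}. It is also the least divergence of that law from any product measure.

\begin{definition}
(Task and Representation) A task is a pair $(X,Y)$ of finitely valued random variables. A representation is a vector $T=(T_1,\dots,T_n)$ of finitely valued features such that $Y\to X\to T$ is a Markov chain. It is binary if each $T_i\in\{0,1\}$. Its accuracy is $\acc(T)=\max_gP(g(T)=Y)$, and $\acc(X)$ is the Bayes accuracy.
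\end{definition}

The width $n$ is unrestricted unless stated otherwise, and features may share randomness.

\begin{definition}
(Dependence) Let $Q_y$ be the law of $T$ given $Y=y$, and let $R_y$ be the product of its marginals. The dependence of $T$ is
\[
C(T)=\E\,\KL(Q_Y\|R_Y)=\sum_iH(T_i|Y)-H(T|Y).
\]
\end{definition}

The conditions of \citet{zheng} now read as follows.
\begin{itemize}
\item \textbf{Sufficiency} (condition 1): $I(T;Y)=I(X;Y)$.
\item \textbf{Independence} (condition 2): $C(T)=0$.
\end{itemize}
We take only these conditions from that work and use none of its theorems.

Independence must be understood as mutual independence. The pairwise version can always be met, by replacing each bit $B$ of the input with $(U,U',U\oplus U'\oplus B)$ for fresh fair bits $U,U'$. All these features have mean $1/2$ in every class, so softmax regression learns nothing from them.

\section{Minimum Dependence of Informative Features}
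\subsection{Routers \& One-Hot Codes}
Write $|u|=\sum_iu_i$ and $\Delta_n=\{u\in[0,1]^n:|u|\le1\}$. For $t\in[0,1]$ and $u\in\Delta_n$, put
\[
\varphi(t)=t+(1-t)\log(1-t)=\sum_{r\ge2}\frac{t^r}{r(r-1)},\qquad
\Phi(u)=\varphi(|u|)-\sum_i\varphi(u_i).
\]
The function $\varphi$ is increasing and convex, with $\varphi(t)\le t^2$ and $\varphi(1)=1$. Also $0\le\Phi\le1$.

\begin{definition}
(Router) Let $\sigma$ map inputs to $\Delta_n$. On input $x$, the router $\sigma$ selects index $i$ with probability $\sigma_i(x)$, and selects no index with probability $1-|\sigma(x)|$. The selected feature equals $x$. All other features equal a blank symbol.
\end{definition}

A binary vector with at most one nonzero entry and with mean $u$ has total correlation
\begin{equation}\label{eq:onehot}
\sum_ih(u_i)-H(u_1,\dots,u_n,1-|u|)=\Phi(u).
\end{equation}
For a router, the entropy of the routed input cancels between $\sum_iH(T_i|Y)$ and $H(T|Y)$. Its dependence is therefore $\E\,\Phi(\E[\sigma(X)|Y])$.

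\begin{definition}
(One-Hot Code with Dropout) For a function $g$ of the input and $\alpha\in[0,1]$, this code has one feature $T_z=B_z\one\{g(X)=z\}$ for each value $z$ of $g$. The $B_z$ are independent Bernoulli$(\alpha)$ variables, independent of $(X,Y)$.
\end{definition}

\subsection{Minimum Dependence Theorem}
Our main result is that no encoder has a better worst-case guarantee than these two constructions.

\begin{theorem}[Minimum Dependence Theorem]\leavevmode
\begin{enumerate}[(a)]
\item Let $\alpha_1,\dots,\alpha_n\in[0,1]$. For $n$ features with arbitrary alphabets,
\[
\sup_{(X,Y)}\ \inf\big\{C(T):I(T_i;Y)\ge\alpha_iI(X;Y)\ \text{for all }i\big\}
=\begin{cases}\Phi(\alpha_1,\dots,\alpha_n),&\sum_i\alpha_i\le1,\\ \infty,&\text{otherwise.}\end{cases}
\]
\item For $\alpha\in[0,1]$,
\[
\sup_{(X,Y)}\ \inf\big\{C(T):T\text{ binary},\ I(T;Y)\ge\alpha I(X;Y)\big\}=\varphi(\alpha).
\]
\item For $0<a\le\beta\le1$,
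\[
\sup_{(X,Y):\ \acc(X)\ge\beta}\ \inf\big\{C(T):T\text{ binary},\ \acc(T)\ge a\big\}=\varphi(a/\beta)-\varphi(a).
\]
\end{enumerate}
The suprema are approached by tasks with $k\to\infty$ classes. On these tasks, the lower bounds in (b) and (c) hold for arbitrary alphabets whenever $\max_iI(T_i;Y)=o(\log k)$.
\end{theorem}

Appendix B contains the proof. Some restriction on single features is needed in (b) and (c), since $T=(X)$ has no dependence. The lower bounds also apply to real-valued features. Quantizing each feature cannot increase $C(T)$ or $I(T_i;Y)$, and fine quantization approximates all the informations and the accuracy.

Three cases illustrate the theorem.
\begin{itemize}
\item Sufficient binary features cost exactly one nat in the worst case. At the other end, there are tasks on which $C(T)\to0$ forces the retained fraction of information to zero.
\item Keeping a Bayes accuracy of $1-\eps$ costs $1-\varphi(1-\eps)=\eps\log(e/\eps)$. The value in (c) is positive whenever $\beta<1$. Hence there is a task of Bayes accuracy at least $99\%$ on which all binary features of small enough dependence have accuracy below $1\%$.
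\item Two views that each hold half of the information cost $I(T_1;T_2|Y)=\log2$. Tossing a coin to decide which view receives the input is optimal.
\end{itemize}

\section{Modeling Representations as Routers}
A general encoder can spread weak signals over many features, repeat them, or mask them with noise. This section gives tasks on which none of these devices helps.

\subsection{Expander Tasks}
For a function $u$ on $[k]$, let $\bar u$ and $\|u\|$ be its mean and $L^2$ norm under the uniform measure. \citet[Theorem 1.1]{mss} prove that for every $k$ and every $d\ge3$, some sum of $d$ permutation matrices of size $k$ has all nontrivial singular values at most $2\sqrt{d-1}$. Thus there are permutations $\pi_1,\dots,\pi_d$ of $[k]$ for which $Nu(y)=\frac1d\sum_lu(\pi_l(y))$ satisfies
\begin{equation}\label{eq:exp}
\|Nu-\bar u\|\le\lambda\|u-\bar u\|,\qquad\lambda=2/\sqrt d.
\end{equation}

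\begin{definition}
(Expander Task) Fix permutations satisfying Eqn.~\eqref{eq:exp}. Let $\beta\in[0,1)$ and $\eps=1-\beta$. Draw independently a uniform $Y\in[k]$, a uniform $J\in[d]$, and $F\sim\mathrm{Bernoulli}(\eps)$. Put $Z=\pi_J(Y)$. The input is $X=Y$ if $F=0$, and $X=Z$ if $F=1$.
\end{definition}

This task has $\acc(X)\ge\beta$ and $H(X|Y)\le\log(d+1)$. The input is uniform and independent of $(F,J)$. The encoder sees only $X$.

\subsection{Bounded Dependence Forces Routing}
\begin{theorem}[Feature Routing Theorem]
Fix $\beta\in[0,1)$ and $C_0<\infty$. Consider expander tasks with $k,d\to\infty$ and $(\log d)^2=o(\log k)$. Let $T$ be any representation with $C(T)\le C_0$, and put $\gamma_i=I(T_i;X)/\log k$. Then there is a router $\sigma:[k]\to\Delta_n$ such that
\begin{gather}
\bar\sigma_i\le\gamma_i\ \text{ for all }i,\qquad\sum_i(\gamma_i-\bar\sigma_i)=o(1),\qquad\frac{I(T;X)}{\log k}\le|\bar\sigma|+o(1),\label{eq:r1}\\
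C(T)\ge\E\,\Phi\big(\beta\sigma(Y)+\eps N\sigma(Y)\big)-o(1)\ge\E\,\Phi\big(\beta\sigma(Y)+\eps\bar\sigma\big)-o(1).\label{eq:r2}
\end{gather}
The error terms are uniform in the encoder, the width and the alphabets.
\end{theorem}

The $i$-th feature of the router holds at least $\bar\sigma_i\log k$ nats about $X$, and the whole router holds at least $|\bar\sigma|\log k$. The first expectation in Eqn.~\eqref{eq:r2} is its dependence. So the router is asymptotically as informative as $T$, feature by feature, and no more dependent.

The proof is in Appendix A. Call a feature value a \emph{spike} if it is far more likely under the current input than on average. Expansion shows that spikes carry nearly all the information. A second simultaneous spike exposes the common cause of the two, at a cost of about $\eps\log d$ nats. Bounded dependence therefore allows essentially one spike per input. Spikes then exclude one another, and this exclusion is itself a dependence, measured by $\Phi$.

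Two ingredients have earlier sources. Limiting what functions of one variable reveal about another through a spectral bound goes back to \citet{witsenhausen}. The number $\varphi(t)$ is the divergence of Bernoulli$(t)$ from Poisson$(t)$, and \citet{khj} used it to relate total correlation to Poisson approximation. The new step is to prove that an arbitrary encoder must obey the one-spike constraint.

\section{Explaining Feature Design via Dependence}
\subsection{Explaining the Role of Width}
The optimal code in (c) has one unit per class, although $\lceil\log_2k\rceil$ units can name the class. The next result gives the cost of saving units.

\begin{theorem}[Width Theorem]
Fix $\beta=1-\eps\in(0,1)$ and $c\in(0,1]$. For large $k$, uniformly over $k^c\le n\le k$,
\[
\sup\ \inf\big\{C(T):T\in\{0,1\}^n,\ \acc(T)\ge\beta\big\}=\eps\log(k/n)+O(1),
\]
where the supremum is over $k$-class tasks with $\acc(X)\ge\beta$. Moreover, for all $k$ and all $n\ge3$, every $T\in\{0,1\}^n$ on the expander task with $d=n$ satisfies
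\begin{equation}\label{eq:width}
C(T)\ge\eps\big(I(T;X)-\log n-4\big)-\log2.
\end{equation}
\end{theorem}

Appendix C gives the proof. In the worst case, bounded dependence at accuracy $\beta$ needs a width proportional to the number of classes.

\subsection{Explaining the Role of Label Noise}
If condition 2 is imposed exactly, the obstruction already appears for ordinary label noise and moderate $k$. A task has \emph{uniform label noise} of rate $\eps$ if some function $g(X)$ is uniform on $[k]$, and $Y$ is obtained from $g(X)$ by replacing it, independently with probability $\eps$, with a uniform class.

\begin{theorem}[Exact Independence Theorem]
For a $k$-class task, let $a^*$ be the supremum of $\acc(T)$ over binary representations of any width with $C(T)=0$.
\begin{enumerate}[(a)]
\item Under uniform label noise of rate $0<\eps\le1/4$,
\[
\tfrac1{16}\min\{1,(k\eps)^{-1/2}\}\le a^*\le\min\{1,(k\eps)^{-1/2}\}.
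\]
\item If some classifier has error at most $\eps$ on every class, then $a^*\ge1-4\sqrt{k\eps}$.
\end{enumerate}
\end{theorem}

This is proved in Appendix D. Exact independence costs a vanishing amount of accuracy when $k\eps\to0$, and can cost all of it when $k\eps\to\infty$. With $1000$ classes and $1\%$ label noise, no conditionally independent binary features reach $32\%$ accuracy.

\subsection{Explaining Information Bottleneck and Dropout}
\citet{zheng} connect condition 2 with the information bottleneck \citep{tishby} and with regularization. The first connection has a limit: the pair $(I(X;T),I(T;Y))$ does not control dependence. On the expander task with $d=\lceil\log_2k\rceil$, the one-hot code of $X$ and the binary expansion of $X$ give the same pair. The former has dependence at most $1$. The latter has dependence at least $(\eps-o(1))\log k$, by Eqn.~\eqref{eq:width}.

The second connection holds in a precise form for dropout \citep{srivastava}. The one-hot code of the Bayes classifier is an idealized version of the collapsed features observed by \citet{papyan}. Applying dropout to it, at varying rates, attains the entire optimal curve in part (c) of the Minimum Dependence Theorem.

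\section{Conclusion and Future Work}
Sufficiency and conditional independence cannot serve jointly as a general goal of feature learning, and this paper gives their exact worst-case trade-off. The results limit that goal and do not limit softmax regression, which can be exact on dependent features such as one-hot codes. They concern population distributions and give no finite-sample generalization bound. Two questions remain: (1) the exact trade-off for a fixed number of classes, since our matching lower bounds need $k\to\infty$ and their error terms decay slowly; (2) whether the error $O(\sqrt{k\eps})$ of exactly independent features is optimal when $k\ge3$ and $k\eps$ is small.

\begin{thebibliography}{99}\small
\bibitem[Barlow et al.(1989)]{barlow} H. Barlow, T. Kaushal and G. Mitchison. Finding minimum entropy codes. \emph{Neural Computation}, 1989.
\bibitem[Berger et al.(1996)]{berger} A. Berger, S. Della Pietra and V. Della Pietra. A maximum entropy approach to natural language processing. \emph{Computational Linguistics}, 1996.
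\bibitem[Blum and Mitchell(1998)]{blum} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem[Dharamshi et al.(2023)]{dharamshi} A. Dharamshi, A. Neufeld, K. Motwani, L. Gao, D. Witten and J. Bien. Generalized data thinning using sufficient statistics. arXiv:2303.12931, 2023.
\bibitem[Erlingsson et al.(2014)]{rappor} \'U. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. \emph{CCS}, 2014.
\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen} A. Hyv\"arinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 1999.
\bibitem[Jaynes(1957)]{jaynes} E. T. Jaynes. Information theory and statistical mechanics. \emph{Physical Review}, 1957.
\bibitem[Khemakhem et al.(2020)]{khemakhem} I. Khemakhem, D. Kingma, R. Monti and A. Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
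\bibitem[Kontoyiannis et al.(2005)]{khj} I. Kontoyiannis, P. Harremo\"es and O. Johnson. Entropy and the law of small numbers. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem[Leiner et al.(2021)]{leiner} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.
\bibitem[Marcus et al.(2015)]{mss} A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. arXiv:1505.08010, 2015.
\bibitem[Painsky et al.(2016)]{painsky} A. Painsky, S. Rosset and M. Feder. Generalized independent component analysis over finite alphabets. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem[Papyan et al.(2020)]{papyan} V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem[Patrini et al.(2017)]{patrini} G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. \emph{CVPR}, 2017.
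\bibitem[Srivastava et al.(2014)]{srivastava} N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. \emph{JMLR}, 2014.
\bibitem[Tishby et al.(1999)]{tishby} N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. \emph{Allerton Conference}, 1999.
\bibitem[Watanabe(1960)]{watanabe} S. Watanabe. Information theoretical analysis of multivariate correlation. \emph{IBM J. Res. Dev.}, 1960.
\bibitem[Witsenhausen(1975)]{witsenhausen} H. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 1975.
\bibitem[Zheng et al.(2017)]{zheng} G. Zheng, J. Sang and C. Xu. Understanding deep learning generalization by maximum entropy. arXiv:1711.07758, 2017.
\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Proof of Feature Routing Theorem}
The proof uses four lemmas. The first two describe $\Phi$. The third bounds the total variability of the features, and the fourth establishes the one-spike constraint.

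Let $\omega(\delta)=\sup\{|\varphi(s)-\varphi(t)|:|s-t|\le\delta\}$, which tends to $0$ with $\delta$.

\begin{lemma}\label{lem:phi}
Let $u,w\in\Delta_n$ and $\delta\ge0$.
\begin{enumerate}[(i)]
\item If $\sum_i(w_i-u_i)^+\le\delta$, then $\Phi(u)\ge\Phi(w)-\omega(\delta)$.
\item If $\max_i|u_i-w_i|\le\delta$, then $\big|\sum_i\varphi(u_i)-\sum_i\varphi(w_i)\big|\le4\sqrt{\omega(\delta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\Phi$ is nondecreasing in each coordinate, because $\partial_i\Phi=\varphi'(|u|)-\varphi'(u_i)\ge0$ in the interior. For the coordinatewise minimum $v$ of $u$ and $w$, this gives
\[
\Phi(u)\ge\Phi(v)\ge\varphi(|v|)-\sum_i\varphi(w_i)\ge\Phi(w)-\omega(\delta).
\]
(ii) Assume $\delta>0$ and put $\theta=\sqrt{\omega(\delta)}$. Since $\varphi(t)\le t^2$, the indices with $\max(u_i,w_i)\le\theta$ contribute at most $2\theta$. There are at most $2/\theta$ other indices, each contributing at most $\omega(\delta)$.
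\end{proof}

\begin{lemma}\label{lem:gap}
Let $V\in\{0,1\}^n$ be random, with $\xi=\E(|V|-1)^+\le1/2$. If $w\in\Delta_n$ and $w_i\le P(V_i=1)$ for all $i$, then
\[
\TC(V)\ge\Phi(w)-\omega(2\xi)-\xi-h(\xi).
\]
\end{lemma}
\begin{proof}
Put $B=\one\{|V|\ge2\}$, so that $P(B=1)\le\xi$. Let $u=\E[V|B=0]$, and let $R$ be the product of the marginals of $V$. By Eqn.~\eqref{eq:onehot},
\[
\TC(V)+H(B)=\E\,\KL(P_{V|B}\|R)\ge(1-\xi)\Phi(u)\ge\Phi(u)-\xi.
\]
Since $u_i\ge P(V_i=1,B=0)$, we have $\sum_i(w_i-u_i)^+\le\E[|V|B]\le2\xi$. Apply Lemma~\ref{lem:phi}(i).
\end{proof}

We now fix notation for a representation of an expander task. Let $K_x$ be the law of $T$ given $X=x$. Let $Q^1_y$ be its law given $Y=y$ and $F=1$. For any finitely valued variable $A$,
\[
\E\,\KL(P_{T|Y,A}\|R_Y)=C(T)+I(T;A|Y)\le C(T)+H(A|Y).
\]
The choices $A=F$ and $A=X$ give, for all $k$ and $d$,
\begin{align}
\eps\,\E\,\KL(Q^1_Y\|R_Y)&\le C(T)+\log2,\label{eq:b1}\\
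\E\,\KL(K_X\|R_Y)&\le C(T)+\log(d+1).\label{eq:b2}
\end{align}

A \emph{symbol} is a pair $j=(i,b)$ with $P(T_i=b)>0$. It is \emph{realized} if $T_i=b$. Put
\[
f_j(x)=P(T_i=b|X=x),\qquad m_j=\bar f_j,\qquad p_j=\beta f_j+\eps Nf_j,
\]
so that $p_j(y)=P(T_i=b|Y=y)$. Put also
\[
W_i=\sum_{j=(i,b)}\big\|\sqrt{f_j}-\sqrt{m_j}\big\|^2,\qquad W=\sum_iW_i.
\]
For the rest of this appendix, the hypotheses of the theorem hold and $d$ is large. Implied constants depend only on $\beta$ and $C_0$.

\begin{lemma}\label{lem:W}
$W=O(\log d)$ and $I(T;X)\le\sum_iI(T_i;X)+O(\log d)$.
\end{lemma}
\begin{proof}
Write $K_{x,i}$ and $Q_{y,i}$ for marginals. Since $R_y$ is a product, Eqn.~\eqref{eq:b2} says that
\begin{equation}\label{eq:split}
\E\,\TC(K_X)+\sum_i\E\,\KL(K_{X,i}\|Q_{Y,i})=O(\log d).
\end{equation}
The second claim follows, because $I(T;X)=\sum_iI(T_i;X)+\E\,\TC(K_X)-\TC(T)$.

For the first, use $\KL(P\|Q)\ge\sum_b(\sqrt{P(b)}-\sqrt{Q(b)})^2$ in Eqn.~\eqref{eq:split} and keep only the event $F=1$. This gives
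\[
\sum_j\E\Big(\sqrt{f_j(Z)}-\sqrt{p_j(Y)}\Big)^2=O(\log d).
\]
By Eqn.~\eqref{eq:exp}, the $j$-th term is at least
\[
\E\,\Var\Big(\sqrt{f_j(Z)}\,\Big|\,Y\Big)=\Var\big(\sqrt{f_j}\big)-\Var\big(N\sqrt{f_j}\big)\ge(1-\lambda^2)\Var\big(\sqrt{f_j}\big).
\]
Finally, $\E\sqrt{f_j}\le\sqrt{m_j}$ implies $\|\sqrt{f_j}-\sqrt{m_j}\|^2=2m_j-2\sqrt{m_j}\,\E\sqrt{f_j}\le2\Var(\sqrt{f_j})$.
\end{proof}

Call $j$ a \emph{spike at $x$} if $f_j(x)>dm_j$, and a \emph{strong spike at $x$} if $f_j(x)>d^3m_j$. Let $S$ be the number of realized symbols that are spikes at $X$.

\begin{lemma}\label{lem:spike}
$\eta:=\E(S-1)^+=O(\log\log d/\log d)$.
\end{lemma}
\begin{proof}
Put $f_j^+=f_j\one\{f_j>dm_j\}$ and $s(x)=\sum_jf_j^+(x)=\E[S|X=x]$. For $d\ge4$ we have $f_j^+\le4(\sqrt{f_j}-\sqrt{m_j})^2$. Hence $\E S\le4W$.

\emph{Step 1: a spike at $Z$ is unlikely given $Y$.} Let $u_j=\sqrt{f_j^+}$ and $v_j=\sqrt{p_j}-\sqrt{m_j}$. By Markov's inequality, the support of $u_j$ has measure at most $1/d$. Therefore
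\[
\|Nu_j\|\le\bar u_j+\lambda\|u_j\|\le3\|u_j\|/\sqrt d.
\]
The map $t\mapsto(\sqrt t-\sqrt{m_j})^2$ is convex, so $\|v_j\|\le\|\sqrt{f_j}-\sqrt{m_j}\|$ by Jensen's inequality. Also $\sqrt{m_j}\,u_j\le u_j^2/\sqrt d$ pointwise. Since $\sum_j\|u_j\|^2\le4W$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:overlap}
\sum_j\E\sqrt{p_j(Y)f_j^+(Z)}=\sum_j\big(\langle v_j,Nu_j\rangle+\sqrt{m_j}\,\bar u_j\big)\le\frac{10W}{\sqrt d}.
\end{equation}

Set $L=d/(\log d)^4$. For $l\in[d]$, let $S_l(y,t)$ count the indices $i$ such that $j=(i,t_i)$ is a spike at $\pi_l(y)$ and $f_j(\pi_l(y))\ge Lp_j(y)$. Write $S_J=S_J(Y,T)$. On the event $F=1$ we have $S_J\le S$. If $f_j(Z)<Lp_j(Y)$, then $f_j^+(Z)\le\sqrt{Lp_j(Y)f_j^+(Z)}$. So Eqn.~\eqref{eq:overlap} and Lemma~\ref{lem:W} give
\begin{equation}\label{eq:lost}
\E[S-S_J|F=1]\le10W\sqrt{L/d}=O(1/\log d).
\end{equation}

\emph{Step 2: each additional spike costs $\log L$.} Under $R_y$, the count $S_l(y,\cdot)$ is a sum of independent Bernoulli variables. Its mean $\mu_l(y)$ is at most $s(\pi_l(y))/L$. It equals $r$ with probability at most $\mu_l^r/r!$, and thus
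\[
\E_{R_y}\big[L^{S_l-1}\one\{S_l\ge1\}\big]\le\mu_le^{L\mu_l}.
\]
Define
\[
G(y,t)=1+\sum_{l=1}^de^{-L\mu_l(y)}L^{S_l(y,t)-1}\one\{S_l(y,t)\ge1\}.
\]
Then $\E_{R_y}G\le1+\sum_l\mu_l(y)$. Apply the Gibbs variational inequality $\E_Q\log G\le\KL(Q\|R)+\log\E_RG$ with $Q=Q_y^1$ and $R=R_y$, and average over $y$. By Eqn.~\eqref{eq:b1} and Jensen's inequality,
\[
\E[\log G(Y,T)|F=1]\le O(1)+\log\Big(1+\frac dL\,\E S\Big)=O(\log\log d).
\]
On the other hand, $\log G(Y,T)\ge(S_J-1)^+\log L-s(Z)$. This follows from the term $l=J$ if $S_J\ge1$, and from $G\ge1$ otherwise. Hence
\[
\E[(S_J-1)^+|F=1]\,\log L\le O(\log\log d)+\E S.
\]
The pair $(X,T)$ is independent of $F$, so $\eta=\E[(S-1)^+|F=1]$. Using Eqn.~\eqref{eq:lost} and $\E S\le1+\eta$, we obtain $(\log L-1)\eta=O(\log\log d)$. Since $\log L\sim\log d$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the Feature Routing Theorem]
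\emph{The router.} Let $\rho_i(x)$ be the probability, given $X=x$, that $(i,T_i)$ is a strong spike at $x$. We have
\[
I(T_i;X)=\sum_{j=(i,b)}\E\Big[f_j\log\frac{f_j}{m_j}-f_j+m_j\Big].
\]
The ratio $(r\log r-r+1)/(\sqrt r-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log r$. So where $f_j\le d^3m_j$, the integrand is at most $O(\log d)(\sqrt{f_j}-\sqrt{m_j})^2$. Elsewhere it is at most $f_j\log k$, because $m_j<f_j\le km_j$. Thus $I(T_i;X)\le O(\log d)W_i+\bar\rho_i\log k$, and Lemma~\ref{lem:W} gives
\[
\sum_i(\gamma_i-\bar\rho_i)^+=O\big((\log d)^2/\log k\big)=o(1).
\]
Let $\rho'(x)=\rho(x)/\max\{1,|\rho(x)|\}\in\Delta_n$. Since $|\rho(x)|\le\E[S|X=x]$, Jensen's inequality gives
\[
|\bar\rho|-|\bar\rho'|=\E(|\rho(X)|-1)^+\le\eta.
\]
Obtain $\sigma_i$ by multiplying $\rho'_i$ by a constant in $[0,1]$, chosen so that $\bar\sigma_i=\min\{\gamma_i,\bar\rho'_i\}$. Lemma~\ref{lem:spike} now gives the first two claims of Eqn.~\eqref{eq:r1}. The third follows from them and Lemma~\ref{lem:W}.

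\emph{Its dependence.} Let $U_y$ be the set of symbols that are strong spikes at one or more of $y,\pi_1(y),\dots,\pi_d(y)$. Put $V_i=\one\{(i,T_i)\in U_Y\}$. The expected number of realized symbols that lie in $U_Y$ and are not spikes at $X$ is at most
\[
\E\sum_{j\in U_Y}dm_j\le d(d+1)\frac{|\bar\rho|}{d^3}=O(1/d),
\]
because $|\bar\rho|\le\E S\le1+\eta$. Hence $\xi(y)=\E[(|V|-1)^+|Y=y]$ has mean at most $\eta+O(1/d)=o(1)$.

Every strong spike at $X$ belongs to $U_Y$. Therefore
\[
P(V_i=1|Y=y)\ge\E[\rho_i(X)|Y=y]\ge\beta\sigma_i(y)+\eps N\sigma_i(y).
\]
Given $Y=y$, each $V_i$ is a function of $T_i$, so $\TC(Q_y)\ge\TC(V|Y=y)$ by data processing. By Markov's inequality, $\xi(y)=o(1)$ outside a set of classes of measure $o(1)$. Apply Lemma~\ref{lem:gap} outside that set and use $\Phi\le1$ on it. This proves the first inequality in Eqn.~\eqref{eq:r2}.

For the second, Eqn.~\eqref{eq:exp} gives
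\[
\sum_i\|N\sigma_i-\bar\sigma_i\|^2\le\lambda^2\sum_i\|\sigma_i\|^2\le\lambda^2,\qquad\big\||N\sigma|-|\bar\sigma|\big\|\le\lambda.
\]
So both $\max_i|N\sigma_i(Y)-\bar\sigma_i|$ and $|N\sigma(Y)|-|\bar\sigma|$ tend to zero in probability, uniformly in $\sigma$. By Lemma~\ref{lem:phi}(ii) and the continuity of $\varphi$, replacing $N\sigma(Y)$ with $\bar\sigma$ changes the expectation of $\Phi$ by $o(1)$.
\end{proof}

\section{Proof of Minimum Dependence Theorem}
One more lemma converts accuracy into information.

\begin{lemma}\label{lem:fano}
On an expander task with $\beta>0$, every representation satisfies
\[
I(T;X)\ge\frac{\acc(T)-\lambda-1/k}{\beta}\log k-\log2.
\]
\end{lemma}
\begin{proof}
By Eqn.~\eqref{eq:exp}, every entry of the matrix $N$ is at most $\lambda+1/k$. These entries are the probabilities $P(Y=y|Z=z)$. So every classifier $g$ has $P(g(T)=Y|F=1)\le\lambda+1/k$. Also $P(g(T)=Y|F=0)=P(g(T)=X)$. For an optimal $g$ we get $\acc(T)\le\beta P(g(T)=X)+\lambda+1/k$. Fano's inequality gives $I(T;X)\ge P(g(T)=X)\log k-\log2$.
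\end{proof}

\begin{proof}[Proof of the Minimum Dependence Theorem]
\emph{Upper bounds.} For (a) with $\sum_i\alpha_i\le1$, use the constant router $\sigma(x)=(\alpha_1,\dots,\alpha_n)$. It has $I(T_i;Y)=\alpha_iI(X;Y)$ and dependence $\Phi(\alpha_1,\dots,\alpha_n)$.

For (b), use the one-hot code of $X$ with retention probability $\alpha$. Then $I(T;Y)=\alpha I(X;Y)$, and $C(T)\le\varphi(\alpha)$ by Eqn.~\eqref{eq:onehot}.

For (c), use the one-hot code of a Bayes classifier $g$ with $\alpha=a/\beta$. Its accuracy is at least $a$. With $\beta_y=P(g(X)=y|Y=y)$, Eqn.~\eqref{eq:onehot} and Jensen's inequality give
\[
C(T)\le\varphi(\alpha)-\E\,\varphi(\alpha\beta_Y)\le\varphi(a/\beta)-\varphi(a).
\]
This also settles the case $\beta=1$.

\emph{Lower bounds.} Take expander tasks with $d=\lceil\log k\rceil$ and $k\to\infty$. They have $I(X;Y)=(1-o(1))\log k$.

For (a), take $\beta=0$ and any $C_0\ge1$. Suppose $T$ is feasible and $C(T)\le C_0$. Then $\gamma_i\ge\alpha_i-o(1)$. Since $n$ is fixed, Eqn.~\eqref{eq:r1} gives $\sum_i(\alpha_i-\bar\sigma_i)^+=o(1)$. If $\sum_i\alpha_i>1$, this contradicts $|\bar\sigma|\le1$ for large $k$. As $C_0$ is arbitrary, the supremum is then infinite. Otherwise, Eqn.~\eqref{eq:r2} and Lemma~\ref{lem:phi}(i) give
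\[
C(T)\ge\Phi(\bar\sigma)-o(1)\ge\Phi(\alpha_1,\dots,\alpha_n)-o(1).
\]
The same bound is trivial when $C(T)>C_0$.

For (b) and (c) we may assume $C(T)\le1$. Suppose $\max_iI(T_i;Y)=o(\log k)$, as is true of binary features. Since $I(T_i;X)\le I(T_i;Y)+\log(d+1)$, Eqn.~\eqref{eq:r1} gives $\max_i\bar\sigma_i=o(1)$. By Lemma~\ref{lem:phi}(ii) and $\Phi\ge0$, uniformly in $y$,
\[
\sum_i\varphi\big(\beta\sigma_i(y)+\eps\bar\sigma_i\big)\le\sum_i\varphi\big(\beta\sigma_i(y)\big)+o(1)\le\varphi\big(\beta|\sigma(y)|\big)+o(1).
\]
Put $r=|\bar\sigma|$. The function $t\mapsto\varphi(t+\eps r)-\varphi(t)$ is convex on $[0,\beta]$, because $\varphi''$ is increasing. Eqn.~\eqref{eq:r2} and Jensen's inequality therefore give
\[
C(T)\ge\E\big[\varphi(\beta|\sigma(Y)|+\eps r)-\varphi(\beta|\sigma(Y)|)\big]-o(1)\ge\varphi(r)-\varphi(\beta r)-o(1).
\]
The function $\varphi(r)-\varphi(\beta r)$ is continuous and nondecreasing, and $r\ge I(T;X)/\log k-o(1)$. In (b), take $\beta=0$ and use $I(T;X)\ge I(T;Y)$ to get $r\ge\alpha-o(1)$. In (c), Lemma~\ref{lem:fano} gives $r\ge a/\beta-o(1)$. Letting $k\to\infty$ proves both lower bounds.
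\end{proof}

\section{Proof of Width Theorem}
\begin{proof}
\emph{Lower bound.} Take the expander task with $d=n$. For a nonconstant feature $T_i$, let $f(x)=P(T_i=1|X=x)$ and $m=\bar f$. Bounding KL divergence by $\chi^2$ divergence, and using $\Var(f)\le m(1-m)$, we get
\[
I(T_i;Y|F=1)\le\frac{\|Nf-m\|^2}{m(1-m)}\le\lambda^2=\frac4n.
\]
Also $I(T;Y|F=1)\ge I(T;X)-\log n$, since $(X,T)$ is independent of $F$ and $H(X|Y,F=1)\le\log n$. Hence
\[
\E\,\TC(Q_Y^1)=\TC(T)+I(T;Y|F=1)-\sum_iI(T_i;Y|F=1)\ge I(T;X)-\log n-4.
\]
As $\TC(Q_y^1)\le\KL(Q_y^1\|R_y)$, Eqn.~\eqref{eq:b1} proves Eqn.~\eqref{eq:width}. If $\acc(T)\ge\beta$ and $n\ge k^c$, Lemma~\ref{lem:fano} gives $I(T;X)\ge\log k-O(1)$. The lower bound follows.

\emph{Upper bound.} Let $w=\lceil2/c\rceil$ and $b=\lfloor n/w\rfloor$. For large $k$ we have $b<k\le b^w$. Let $r$ be the least integer with $b^r\ge k$, so that $2\le r\le w$. Number the classes from $0$, and write the Bayes prediction in base $b$ with digits $D_1,\dots,D_r$, least significant first. The digits have ranges of sizes $b_1=\dots=b_{r-1}=b$ and $b_r=\lceil k/b^{r-1}\rceil\le b$. Thus $\prod_{l\ge2}b_l\le2k/b$.

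Let $T$ consist of the one-hot codes of the digits, padded with constants to width $n$. Its accuracy is at least $\beta$. By Eqn.~\eqref{eq:onehot}, the conditional entropies of the bits coding $D_l$ sum to at most $H(D_l|Y)+1$. Moreover $H(T|Y)\ge H(D_1|Y)$, and Fano's inequality gives $H(D_l|Y)\le\log2+\eps\log b_l$. Therefore
\[
C(T)\le r+\sum_{l\ge2}H(D_l|Y)\le w(1+\log2)+\eps\log(2k/b)=\eps\log(k/n)+O(1).\qedhere
\]
\end{proof}

\section{Proof of Exact Independence Theorem}
The upper bound rests on an inequality for product measures. The constructions combine noisy unary codes, as used in local privacy \citep{rappor}, with inversion of the confusion matrix, as used in loss correction \citep{patrini}.

\begin{lemma}\label{lem:sqrt}
Let $Q_1,\dots,Q_k$ be product measures on $\{0,1\}^n$ with average $\bar Q$. Suppose $Q_y\ge\eps\bar Q$ pointwise for every $y$, where $\eps>0$. Then all disjoint sets $A_1,\dots,A_k$ satisfy
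\[
\sum_y\sqrt{Q_y(A_y)}\le\sqrt{k/\eps}.
\]
\end{lemma}
\begin{proof}
The measures have a common support, which is a subcube. After restricting to it, we may assume they are positive. Put $a_y=Q_y(A_y)$, and assume these are not all zero. Let $\nu_y=\sqrt{a_y}/\sum_z\sqrt{a_z}$. Below, $y$ ranges over the support of $\nu$. Define
\[
G(t)=\prod_yQ_y(t)^{\nu_y},\qquad\ell_y(t)=\log\frac{Q_y(t)}{G(t)}.
\]
The weighted AM--GM inequality gives $\sum_tG(t)\le1$. Applied to the numbers $Q_y(t)/\nu_y$, it also gives $k\bar Q(t)\ge e^{H(\nu)}G(t)$. The hypothesis therefore implies
\[
-\ell_y(t)\le\log(k/\eps)-H(\nu)\quad\text{for all }y,t.
\]
Each $\ell_y$ is an affine function on the cube, and $\sum_y\nu_y\ell_y=0$. The maximum and minimum of an affine function on the cube add up to twice its value at the center. Hence
\[
\sum_y\nu_y\max_t\ell_y(t)=-\sum_y\nu_y\min_t\ell_y(t)\le\log(k/\eps)-H(\nu).
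\]
Now $a_y\le G(A_y)\exp(\max_t\ell_y(t))$. Since $\sum_yG(A_y)\le1$, Gibbs' inequality gives $\sum_y\nu_y\log G(A_y)\le-H(\nu)$. Combining these bounds,
\[
\sum_y\nu_y\log a_y+2H(\nu)\le\log(k/\eps).
\]
By the choice of $\nu$, the left side equals $2\log\sum_y\sqrt{a_y}$.
\end{proof}

\begin{proof}[Proof of the Exact Independence Theorem]
\emph{(a) Upper bound.} Let $K_z$ be the law of $T$ given $g(X)=z$, and let $\bar K$ be the average of these laws. Then $Q_y=(1-\eps)K_y+\eps\bar K$. So $\bar Q=\bar K$ and $Q_y\ge\eps\bar Q$. If $C(T)=0$, Lemma~\ref{lem:sqrt} applies to the decision regions $A_y$ of any classifier. Its accuracy is
\[
\frac1k\sum_yQ_y(A_y)\le\frac1k\sum_y\sqrt{Q_y(A_y)}\le(k\eps)^{-1/2}.
\]

\emph{(a) Lower bound.} Let $n=\min\{k,\lfloor\sqrt{k/(4\eps)}\rfloor\}\ge1$. Let $Q_y$ be the product measure on $\{0,1\}^n$ in which bit $i$ has mean $1/2$ if $i=y$, and mean $1/(2n)$ otherwise. Its density with respect to $\mathrm{Bernoulli}(1/(2n))^{\otimes n}$ lies in $[1/2,n]$ if $y\le n$, and equals $1$ if $y>n$. The density of $\eps\bar Q$ is thus at most $\eps(1+n^2/k)\le1/2$.

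It follows that $K_z=(Q_z-\eps\bar Q)/(1-\eps)$ is a probability measure for every $z$. Drawing $T$ from $K_{g(X)}$ gives exactly the conditional laws $Q_y$, so $C(T)=0$. For $y\le n$, the $y$-th unit vector has $Q_y$-probability $\frac12(1-\frac1{2n})^{n-1}\ge\frac14$. Hence $\acc(T)\ge n/(4k)$. The claim follows from $n\ge\min\{k,\frac14\sqrt{k/\eps}\}$.

\emph{(b)} Put $\delta=2\sqrt{k\eps}$. The claim is immediate if $\eps=0$ or $\delta\ge1/2$, so assume $0<\delta<1/2$. Let $g$ be the classifier, and let $M(y,z)=P(g(X)=z|Y=y)$. In the operator norm on $\ell_\infty$ we have $\|M-I\|\le2\eps\le1/2$. So $M$ is invertible and $\|M^{-1}-I\|\le4\eps$.

Let $Q_y$ be the product measure on $\{0,1\}^k$ in which bit $y$ has mean $1-\delta$ and all other bits have mean $\delta/k$. Its density with respect to $\mathrm{Bernoulli}(\delta/k)^{\otimes k}$ takes the two values $(1-\delta)k/\delta$ and $\delta/(1-\delta/k)$. Consequently, for every $t$,
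\[
\max_yQ_y(t)\le\frac k{\delta^2}\min_yQ_y(t)=\frac1{4\eps}\min_yQ_y(t).
\]
Define $K_z(t)=\sum_yM^{-1}(z,y)Q_y(t)$. Then $K_z(t)\ge Q_z(t)-4\eps\max_yQ_y(t)\ge0$. The rows of $M^{-1}$ sum to one, so each $K_z$ is a probability measure. Drawing $T$ from $K_{g(X)}$ gives the conditional laws $\sum_zM(y,z)K_z=Q_y$. Thus $C(T)=0$, and $T$ equals the $Y$-th unit vector with probability at least $1-2\delta=1-4\sqrt{k\eps}$.
\end{proof}

\end{document}
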